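# Dependence of geometric convergence on the step sizes in the reflected gradient method for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected reflected gradient method for a solvable variational inequality with a monotone $L$-Lipschitz mapping. The step sizes are nonincreasing, bounded away from zero and smaller than $(\sqrt2-1)/L$. We prove that if successive differences decay geometrically for one such sequence of steps, uniformly over bounded sets of starting points, then every other such sequence gives strong convergence at the rate $e^{-c\sqrt n}$. This rate is optimal. For a suitable problem in Hilbert space, convergence is geometric for constant steps above a prescribed value, and its worst-case order is $e^{-\Theta(\sqrt n)}$ for those below it. Examples in the plane show that the exponent $1/2$ is optimal there too, and that uniformity cannot be dropped. Fixed point and equilibrium problems are treated as applications.

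**Keywords:** Hilbert Space, Monotone Mappings, Reflected Gradient Method, R-linear Convergence, Variational Inequality Problem.

**2020 Mathematics Subject Classification:** 47H05, 47J20, 47J25, 65K15.

## Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $A:H\to H$ is $L$-Lipschitz and *monotone*, that is,
$$\langle Ax-Ay,x-y\rangle\ge0\quad\forall\,x,y\in H.$$
If the right side can be replaced by $m\|x-y\|^2$, respectively $m\|Ax-Ay\|^2$, with $m>0$, then $A$ is *$m$-strongly monotone*, respectively *$m$-inverse strongly monotone*. The variational inequality problem asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall\,x\in C.\tag{1}$$
Its solution set $S$ is assumed to be nonempty.

The extragradient method of Korpelevich [6] solves (1) with two evaluations of $A$ per iteration, and the method of Popov [11] with one. Malitsky [8] introduced the reflected gradient method, which needs one evaluation and one projection. Ofoedu, Osigwe, Ibeh and Ezeamama [9] replaced its constant step by a decreasing sequence:
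$$x_0,y_0\in H,\qquad x_{n+1}=P_C(x_n-\lambda_nAy_n),\qquad y_{n+1}=2x_{n+1}-x_n.\tag{2}$$
We call $\{\lambda_n\}$ *admissible* if it is nonincreasing, $\lambda_0<(\sqrt2-1)/L$, and $\lambda_\infty:=\lim\lambda_n>0$. A sequence generated by (2) is an *orbit*. For merely monotone $A$, strong convergence is obtained in [9] under the hypothesis that, for some $K,c>0$,
$$\|x_{n+1}-x_n\|\le Ke^{-cn}\quad\forall\,n\ge0.\tag{3}$$

This hypothesis concerns the computed sequence, which suggests a question. *Is (3) a property of the problem or of the step sizes? If it holds for one choice of steps, what remains of it for another?*

The usual sufficient conditions for (3) involve only the problem. They are strong monotonicity [8, 9] and, more generally, error bounds of the kind used by Tseng [13]. Conversely, Luke, Teboulle and Thao [7] showed that an error bound is necessary when a fixed point iteration reduces the distance to the solutions by a fixed factor at every step. Condition (3) requires no such reduction, so their result does not answer the question. Recent work on reflected methods, such as [12], concerns the range of steps for which convergence holds at all.

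We say that an admissible sequence has **property (G)** if, for every bounded set of starting pairs $(x_0,y_0)$, (3) holds with the same $K$ and $c$ for all the corresponding orbits. The purpose of this paper is to prove the following.

1. If one admissible sequence has property (G), then every admissible sequence gives strong convergence at the rate $e^{-c\sqrt n}$ (Theorem 2.2).
2. This rate is attained in infinite dimensions, where an arbitrarily small decrease of a constant step can destroy (3) (Theorem 3.2).
3. In the plane, the rate can drop to $e^{-K\sqrt{n\log n}}$. If the constants in (3) may depend on the orbit, the conclusion of Theorem 2.2 fails (Theorem 5.1).

We know of no earlier result of either kind, transfer or counterexample, for condition (3).

Several tools come from earlier work. Lemma 1.1 is the basic estimate of [8, 9]. The comparison of discretizations with different steps goes back to Kobayashi [5]; see also [10]. Our comparison is expressed through the squared increments of one orbit, and uses a summation by parts in the spirit of Cevher and Vũ [1]. Shift operators are a standard source of slow averaged iterations (see [3]), and Lemma 3.1 uses the saddle point method for large powers [4, Chapter VIII].

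## 1 Preliminaries

The letters $K,c$ denote positive constants that may change from line to line. In this section and in Lemma 2.1 they depend only on $L$ and on the step sequences, which are always admissible. For an orbit, put
$$d_n=x_{n+1}-x_n,\qquad \delta_n^2=\sum_{j=0}^3\|d_{n-j}\|^2\quad(n\ge3).$$
Then $x_{n+1}-y_n=d_n-d_{n-1}$ for $n\ge1$. The characterization of $P_C$ gives
$$\langle d_n+\lambda_nAy_n,\;u-x_{n+1}\rangle\ge0\quad\forall\,u\in C.\tag{4}$$

**Lemma 1.1.** *Let $e_n=\lambda_nL\|x_n-y_{n-1}\|^2$. For $n\ge2$,*
$$Q_n:=2\lambda_n\langle Ay_n,y_n-x_{n+1}\rangle-\|d_n\|^2\le e_n-e_{n+1}-c\|d_n\|^2.\tag{5}$$
*For $z\in S$, the nonnegative numbers $V_n=\|x_n-z\|^2+e_n+2\lambda_n\langle Az,x_{n-1}-z\rangle$, $n\ge2$, satisfy*
$$V_{n+1}\le V_n-c\|d_n\|^2-2\lambda_n\langle Ay_n-Az,y_n-z\rangle.\tag{6}$$
*In particular, $\sup\|x_n\|$ and $\sum\delta_n^2$ are bounded on bounded sets of starting pairs.*

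**Proof.** Let $t_n=\lambda_n/\lambda_{n-1}\le1$ and $D_n=\|d_{n-1}\|^2+\|d_n-d_{n-1}\|^2\ge\frac12\|d_n\|^2$. Apply (4) at index $n-1$ with $u=x_{n-1}$ and with $u=x_{n+1}$, and add. This gives
$$2\lambda_n\langle Ay_{n-1},y_n-x_{n+1}\rangle\le t_n(\|d_n\|^2-D_n).$$
Since $\|y_n-y_{n-1}\|\le\|d_{n-1}\|+\|x_n-y_{n-1}\|$, Young's inequality gives
$$2\lambda_n\langle Ay_n-Ay_{n-1},y_n-x_{n+1}\rangle\le e_n+\lambda_nL\big[(1+\sqrt2)\|d_{n-1}\|^2+\sqrt2\|d_n-d_{n-1}\|^2\big].$$
Also $e_{n+1}\le\lambda_nL\|d_n-d_{n-1}\|^2$. Hence
$$Q_n\le e_n-e_{n+1}-(1-t_n)\|d_n\|^2-t_n\big(1-(1+\sqrt2)\lambda_0L\big)D_n,$$
which proves (5). Next, (4) with $u=z$ yields
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+Q_n-2\lambda_n\langle Ay_n,y_n-z\rangle.$$
Now (6) follows from $y_n-z=2(x_n-z)-(x_{n-1}-z)$ and $\langle Az,x_n-z\rangle\ge0$. ∎

**Lemma 1.2.** *For $n\ge3$ the following hold.*

(a) $|\langle Ax_n,d_{n-1}\rangle|\le K\delta_n^2$.

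(b) *There is $q_n\in H$ with $\|q_n\|\le K\delta_n$ such that $x_n=P_C(x_n-t(Ax_n-q_n))$ for all $t>0$.*

**Proof.** By (4), $\langle Ay_{n-1},d_{n-1}\rangle\le0$ and $\lambda_{n-2}\langle Ay_{n-2},d_{n-1}\rangle\ge-\langle d_{n-2},d_{n-1}\rangle$. Both $y_{n-1}$ and $y_{n-2}$ are within $K\delta_n$ of $x_n$, so (a) follows. For (b), take $q_n=Ax_n-Ay_{n-1}-d_{n-1}/\lambda_{n-1}$ and use (4). ∎

**Lemma 1.3.** *Let $C=H$, and let $A$ be $m$-strongly monotone with $0<m\le1$ and $A0=0$. Then*
$$\|(x_n,y_n)\|\le Ke^{-cmn}\|(x_0,y_0)\|,$$
*with $K,c$ independent of $m$.*

**Proof.** Take $z=0$ in (6). For $n\ge2$,
$$V_{n+2}\le K\big(\|y_{n+1}\|^2+\|d_n\|^2+\|d_{n+1}\|^2\big)\le\frac Km(V_n-V_{n+2}).$$
Thus $V_{n+2}\le(1+m/K)^{-1}V_n$. Since $V_2\le K\|(x_0,y_0)\|^2$, the claim follows. ∎

In the examples we use the function
$$\gamma(t)=\tfrac12\big(1-2t+\sqrt{1+4t^2}\big).$$
The roots of $z^2-(1-2t)z-t$ are $\gamma(t)$ and $-t/\gamma(t)$. On $]0,\frac14]$, the function $\gamma$ is strictly decreasing with values in $]\frac45,1[$. For small complex $t$,
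$$\log\gamma(t)=-t+\tfrac12t^2+O(|t|^3).\tag{7}$$

## 2 Main Result

We first compare two orbits of the same problem with different step sequences. Primes mark the objects belonging to the second orbit.

Fix initial indices $N,N'\ge3$. For $n\ge N$, let $\tau_n=\sum_{j=N}^{n-1}\lambda_j$ and $I_n=[\tau_n,\tau_{n+1}[$. Let $x(\cdot)$ be the piecewise affine curve with $x(\tau_n)=x_n$. Given $t\ge0$, define $m$ by $t\in I_m$, and put
$$W=\sum_{n=N}^m\delta_n^2.$$
Define $x'(\cdot)$, $m'$ and $W'$ in the same way, with the same $t$.

**Lemma 2.1.** *There are $n_0\ge3$ and $K$, depending only on $L$ and the two step sequences, such that for $N\ge3$, $N'\ge n_0$ and $t\ge0$,*
$$\|x(t)-x'(t)\|^2+W'\le K\big(\|x_N-x'_{N'}\|^2+W+(\delta'_{N'})^2+(\delta'_{m'})^2\big).$$

**Proof.** On $I_n$ put $\bar x=x_{n+1}$, $\hat x=y_n$ and $\delta=\delta_n$. The vectors $\dot x$, $\bar x-x$ and $\hat x-x$ have norm at most $K\delta$. By (4) for both orbits, and then by monotonicity, almost everywhere
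$$\langle\dot x-\dot x',\bar x-\bar x'\rangle\le-\langle A\hat x-A\hat x',\bar x-\bar x'\rangle\le-\langle A\hat x-A\hat x',(\bar x-\hat x)-(\bar x'-\hat x')\rangle.$$
Consequently,
$$\frac{d}{d\tau}\|x-x'\|^2\le G+G'+K\delta\delta',\qquad G=2\langle\dot x,x-\bar x\rangle+2\langle Ax'-A\hat x,\bar x-\hat x\rangle,\tag{8}$$
where $G'$ is obtained by exchanging the orbits.

Let $\zeta$ be piecewise affine with $\zeta(\tau_n)=d_{n-1}$. Then $\|\zeta\|\le\delta$, and $\bar x-\hat x=\lambda_n\dot\zeta$ on $I_n$. The curve $Ax'(\cdot)$ is Lipschitz, with derivative of norm at most $K\delta'$. Integration by parts gives
$$\int_{I_n}G\le Q_n+2\lambda_n(g_{n+1}-g_n)+K\int_{I_n}\delta\delta',\qquad g_n=\langle Ax'(\tau_n),d_{n-1}\rangle.$$

Put
$$R=\max_{[0,t]}\|x-x'\|,\qquad\beta=\delta_N+\delta_m+(\lambda_N-\lambda_\infty)\sqrt W.$$
By Lemma 1.2(a), $|g_n|\le K\delta_n(\delta_n+R)$ for $N\le n\le m$. Therefore
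$$\sum_{n=N}^{m-1}\lambda_n(g_{n+1}-g_n)=\lambda_mg_m-\lambda_Ng_N+\sum_{n=N+1}^m(\lambda_{n-1}-\lambda_n)g_n\le K\beta(\sqrt W+R).$$
On $[\tau_m,t]$ we have $|G|\le K\delta_m(\delta_m+R)$. Moreover,
$$W\le4\Big(\sum_{n=N}^{m-1}\|d_n\|^2+\delta_N^2+\delta_m^2\Big),$$
so (5) gives $\sum_{n=N}^{m-1}Q_n\le-cW+K(\delta_N^2+\delta_m^2)$.

The same estimates hold for $G'$. Write $R_0=\|x_N-x'_{N'}\|$. Integrating (8), we obtain
$$\|x(t)-x'(t)\|^2+c(W+W')\le R_0^2+K\sqrt{WW'}+K(\beta+\beta')\big(\sqrt W+\sqrt{W'}+R\big).\tag{9}$$
Since $\beta\le K\sqrt W$ and $\beta'\le K\sqrt{W'}$, applying (9) at every time in $[0,t]$ shows that
$$R\le K\big(R_0+\sqrt W+\sqrt{W'}\big).$$
Let $U=R_0+\sqrt W+\delta'_{N'}+\delta'_{m'}$. The right side of (9) is then at most
$$K\big(U^2+U\sqrt{W'}+(\lambda'_{N'}-\lambda'_\infty)W'\big).$$
Choose $n_0$ so that $K(\lambda'_{n_0}-\lambda'_\infty)\le c/2$. Young's inequality finishes the proof. ∎

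### 2.1 Strong convergence theorem under a change of step sizes

**Theorem 2.2.** *Let $A:H\to H$ be monotone and $L$-Lipschitz, and let $S\ne\emptyset$. Suppose that some admissible sequence $\{\lambda'_n\}$ has property (G). Let $\{\lambda_n\}$ be any admissible sequence. Then every orbit of (2) converges strongly to some $x^*\in S$, and*
$$\|x_{n+1}-x_n\|+\|x_n-x^*\|\le Ke^{-c\sqrt n}\quad\forall\,n\ge0,$$
*with $K,c>0$ uniform on bounded sets of starting pairs.*

**Proof.** Fix a bounded set of starting pairs. By Lemma 1.1, the orbits starting there lie in one bounded set, and $E_N=\sum_{n\ge N}\delta_n^2$ is uniformly bounded.

First apply Lemma 2.1 with a constant orbit $z\in S$ as the first orbit and $\{x_n\}$ as the second. Let $t\to\infty$ and take the infimum over $z$. For some $n_1\ge3$ we obtain
$$E_N\le K\big(\operatorname{dist}(x_N,S)^2+\delta_N^2\big)\quad\forall\,N\ge n_1.\tag{10}$$

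Next, fix $N\ge n_1$ and an integer $\ell\ge1$. Let $\{x'_n\}$ be the orbit with steps $\lambda'_n$ and $x'_0=y'_0=x_N$. By Lemma 1.2(b) and nonexpansiveness of $P_C$,
$$\|x'_{n+1}-x_N\|\le\|x'_n-x_N\|+\lambda'_0\big(L\|y'_n-x_N\|+\|q_N\|\big).$$
By induction, $\|x'_n-x_N\|\le K\delta_N$ for $n\le n_0+1$, where $n_0$ is given by Lemma 2.1.

Apply that lemma with $N'=n_0$ and $t=\tau_{N+\ell}$. Then $W=E_N-E_{N+\ell+1}$ and $m'\ge\ell\lambda_\infty/\lambda'_0$. By (G), $\{x'_n\}$ converges geometrically, with constants independent of $N$. Its limit $z$ satisfies $z=P_C(z-\lambda'_\infty Az)$, so $z\in S$. Hence
$$\delta'_{m'}+\operatorname{dist}(x'(t),S)\le Ke^{-c\ell},$$
and the lemma gives
$$\operatorname{dist}(x_{N+\ell},S)^2\le K\big(E_N-E_{N+\ell+1}+e^{-c\ell}\big).$$
Combine this with (10) at index $N+\ell$, using $\delta_{N+\ell}^2\le W$. We get
$$E_{N+\ell+1}\le K\big(E_N-E_{N+\ell+1}+e^{-c\ell}\big).$$
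Thus, with $\sigma=K/(K+1)<1$ independent of $N$ and $\ell$,
$$E_{N+\ell+1}\le\sigma\big(E_N+e^{-c\ell}\big).$$
Iterating $\ell$ times gives
$$E_{n_1+\ell(\ell+1)}\le\sigma^\ell E_{n_1}+Ke^{-c\ell}.$$
Since $E_n$ is nonincreasing, $E_n\le Ke^{-c\sqrt n}$. Bounds of the same form follow for $\|d_n\|$ and $\sum_{j\ge n}\|d_j\|$. So $\{x_n\}$ converges at the stated rate, and its limit belongs to $S$ as above. ∎

**Remark 2.3.** Suppose that the error bound $\operatorname{dist}(x,S)\le K\|x-P_C(x-Ax)\|$ holds on bounded subsets of $C$. Then (10) and Lemma 1.2(b) give $E_N\le K(E_N-E_{N+1})$, so every admissible sequence has property (G). The examples below therefore also show that (G) for one step size does not imply an error bound.

## 3 Optimality Result

From now on $C=H$ and the steps in the examples are constant. Rescaling $A$ and the steps, we may take $L=2$. Admissible steps are then smaller than $\frac14$.

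The construction sends a signal through two chains of length $k$, one of which also rotates it. The step size determines how much more the rotating chain damps the signal. The output is fed back only if this extra damping is small enough.

One link of a chain is the scalar recursion
$$x_{n+1}=x_n-\lambda\big((1+i\omega)y_n-u_n\big),\qquad y_{n+1}=2x_{n+1}-x_n.\tag{11}$$
For zero initial data, it gives $\sum y_nq^n=\Phi_\omega(q)\sum u_nq^n$, where
$$\Phi_\omega=\frac{\Phi}{1+i\omega\Phi},\qquad\Phi(q)=\frac{\lambda q(2-q)}{1-(1-2\lambda)q-\lambda q^2}.$$
The coefficients of $q$ and $q^2$ in $\Phi$ are $2\lambda$ and $\lambda(1-4\lambda)$. The recurrence given by the denominator shows that all later ones are positive too. Thus $\Phi$ is a probability generating function, with radius of convergence greater than one. Direct expansion gives
$$\log\Phi(e^s)=\frac s\lambda+\frac{1+\lambda}{2\lambda^2}s^2+O(s^3).\tag{12}$$

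**Lemma 3.1.** *Let $0<\lambda<\frac14$ and $\theta>\exp\big(-\frac{\lambda}{2(1+\lambda)}\big)$. Put $\omega=k^{-1/2}$, and write $\Phi_\omega^k=\sum a_nq^n$ and $\Phi^k=\sum b_nq^n$. There is $\rho>1$ such that, for all large $k$,*
$$\sum_n\rho^n(|a_n|-\theta b_n)_+\le1.$$

**Proof.** For $r$ near $1$, put $h=\Phi(r)$ and $\chi(\varphi)=\Phi(re^{i\varphi})/h$. This is the characteristic function of a distribution with some mean $m(r)$ and variance $v(r)$. By (12), $m(1)=1/\lambda$ and $m'(1)=v(1)=(1+\lambda)/\lambda^2$. The distribution charges both $1$ and $2$, so $|\chi(\varphi)|\le e^{-c\varphi^2}$ on $[-\pi,\pi]$, uniformly for $r$ near $1$.

If $n/k$ is near $1/\lambda$, choose $r$ with $m(r)=n/k$. Cauchy's formula gives
$$a_n=\frac{h^kr^{-n}}{2\pi\sqrt k}\int_{|t|\le\pi\sqrt k}\chi(\omega t)^ke^{-in\omega t}\big(1+i\omega h\chi(\omega t)\big)^{-k}dt.$$
The same formula without the last factor gives $b_n$. Uniformly in $r$ and locally uniformly in $t$, we have $\chi(\omega t)^ke^{-in\omega t}\to e^{-vt^2/2}$ and
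$$-k\log\big(1+i\omega h\chi(\omega t)\big)=-ih\sqrt k+hmt-\tfrac12h^2+o(1).$$
On the whole interval of integration, the real part of the left side equals $h\sqrt k\operatorname{Im}\chi(\omega t)+O(1)$, which is at most $K(1+|t|)$. Dominated convergence yields, uniformly in $r$,
$$\frac{|a_n|}{b_n}=\exp\Big(\frac{h^2}2\Big(\frac{m^2}v-1\Big)\Big)+o(1).$$
At $r=1$ the exponential equals $\exp(-\frac{\lambda}{2(1+\lambda)})<\theta$. Hence there is $\varepsilon>0$ such that, for large $k$, we have $|a_n|\le\theta b_n$ whenever $|n-k/\lambda|\le\varepsilon k$.

For the other $n$, use Cauchy's estimate $|a_n|\le r^{-n}\Phi(r)^ke^{K\sqrt k}$ with $r=e^{\pm s}$. For a small fixed $s>0$, (12) gives
$$|a_n|\le\exp\big(-s|n-k/\lambda|+\tfrac12s\varepsilon k+K\sqrt k\big)\le e^{-c(n+k)}$$
for large $k$. Any $\rho\in\,]1,e^c[$ has the required property. ∎

**Theorem 3.2.** *Let $L>0$ and $\lambda_*\in\,]0,(\sqrt2-1)/L[$. There are a separable Hilbert space $H$ and an $L$-Lipschitz, inverse strongly monotone mapping $A:H\to H$ with a unique zero, such that for $C=H$:*

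(i) *every constant step $\lambda\in\,]\lambda_*,(\sqrt2-1)/L[$ has property (G);*

(ii) *for every constant step $\mu\in\,]0,\lambda_*[$, some orbit satisfies $\|x_{n+1}-x_n\|\ge e^{-K\sqrt n}$ for some $K$ and all large $n$.*

**Proof.** *Construction.* Take $L=2$ and $\theta=\exp(-\frac{\lambda_*}{2(1+\lambda_*)})$. For $k\ge2$, regard $H_k=\mathbb C^k\times\mathbb R^k$ as a real Hilbert space. Put $\omega=k^{-1/2}$ and $\alpha=1-1/k$. Define
$$f(\xi,\eta)=\tfrac12\big(|\xi_k|-\theta|\eta_k|\big)_+\frac{\xi_k}{|\xi_k|}\qquad(f=0\text{ if }\xi_k=0),$$
$$\Theta(\xi,\eta)=\big((f,\xi_1,\dots,\xi_{k-1}),\,(|f|,\eta_1,\dots,\eta_{k-1})\big).$$
The function $f$ is $\frac12$-Lipschitz in each of $\xi_k$ and $\eta_k$, so $\Theta$ is nonexpansive. Let $P_k$ be the projection onto the ball of radius $e^{-k}$ centred at $0$, and set
$$A_k(\xi,\eta)=((1+i\omega)\xi,\eta)-\alpha\Theta P_k(\xi,\eta).$$
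Then $A_k0=0$, and $A_k$ is $\frac1k$-strongly monotone. Its Lipschitz constant is at most $\sqrt{1+1/k}+\alpha\le2$.

The mapping $A_k$ is the sum of $\alpha(I-\Theta P_k)$ and $(\xi,\eta)\mapsto((\frac1k+i\omega)\xi,\frac1k\eta)$. These are inverse strongly monotone with constants $(2\alpha)^{-1}$ and $(1+1/k)^{-1}$. Since $2\alpha+1+1/k\le3$, the sum is $\frac13$-inverse strongly monotone.

Let $H=\bigoplus H_k$ and $A=\bigoplus A_k$. The iteration acts on each block separately.

*Proof of (i).* Fix $\lambda>\lambda_*$ and a bounded set of starting pairs. All constants below are independent of $k$. Let $X_n$ be the component of $(x_n,y_n)$ in block $k$.

Regard $\alpha\Theta P_ky_n$ as a forcing term of norm at most $e^{-k}$. Lemma 1.3 for the linear part of $A_k$, together with variation of constants, gives
$$\|X_n\|\le Ke^{-cn}\|X_0\|+Ke^{-k}.\tag{13}$$
After $O(k)$ steps, therefore, $\|X_n\|\le Ke^{-k}$. Applying Lemma 1.3 to $A_k$ from that time, we find $n_k\le Kk$ such that $\|X_n\|\le e^{-k}$ for all $n\ge n_k$. From then on $P_k$ acts as the identity.

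Count time from $n_k$. Let $\xi_j(n),\eta_j(n)$ be the coordinates of $y_n$ in the block, and let $f_n$ be the corresponding value of $f$. Write $\|u\|_\rho=\sum\rho^n|u_n|$, with $\rho$ from Lemma 3.1. Decrease $\rho>1$ if necessary. By Lemma 1.3, the coefficient sequence of $\Phi_\omega$, and the unforced solutions of (11) with bounded initial data, then have $\|\cdot\|_\rho\le K$, uniformly for $\omega\in[0,1]$.

Applying (11) along the two chains gives
$$\xi_k=\alpha^k\,a*f+u,\qquad\eta_k=\alpha^k\,b*|f|+w,\qquad\|u\|_\rho+\|w\|_\rho\le K^k,$$
where $*$ is convolution in $n$. By the definition of $f$,
$$|f_n|\le\frac12\sum_{j\le n}(|a_j|-\theta b_j)_+|f_{n-j}|+|u_n|+|w_n|.$$
Multiply by $\rho^n$ and take partial sums. Lemma 3.1 shows that $\|f\|_\rho\le2K^k$ for $k\ge k_0$. Passing along the chains again bounds every coordinate in $\|\cdot\|_\rho$ by $K^k$, with a larger $K$.

Return to the original numbering. Since $d_n=-\lambda Ay_n$ and $n_k\le Kk$, the component $d_n^{(k)}$ of $d_n$ satisfies
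$$\|d_n^{(k)}\|\le K^k\rho^{-n}\qquad(n\ge0,\ k\ge k_0).\tag{14}$$
Choose $\varepsilon>0$ with $K^\varepsilon<\rho$. Use Lemma 1.3 for $k<k_0$, (14) for $k_0\le k\le\varepsilon n$, and (13) for the remaining blocks. Summing the squares over $k$ proves (G).

*Proof of (ii).* Let $\nu=\mu/(1+\mu)$. Since $\mu<\lambda_*$, we have $\theta e^{\nu/2}<1$. Choose $\psi\in\frac{2\pi}k\mathbb Z$ with $\psi=\nu\omega+O(1/k)$. For $t\ge0$, define
$$a=1+i\omega-(1-t/k)e^{i\psi},\qquad z=\gamma(\mu a),\qquad b=\frac{|z|(1-|z|)}{\mu(2|z|-1)}.$$
Uniformly for bounded $t$,
$$\operatorname{Re}a=\frac{t+\nu^2/2+o(1)}k,\qquad\operatorname{Im}a=\frac{1-\nu+o(1)}{\sqrt k}.$$
By (7) and the identity $\nu^2+\mu(1-\nu)^2=\nu$,
$$\log|z|=-\frac\mu k\Big(t+\frac\nu2+o(1)\Big),\qquad b=\frac1k\Big(t+\frac\nu2+o(1)\Big).$$
Hence, locally uniformly in $t$,
$$\tfrac12\alpha^k\big[(1-t/k)^{-k}-\theta(1-b)^{-k}\big]\longrightarrow\tfrac12e^{t-1}\big(1-\theta e^{\nu/2}\big).\tag{15}$$
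The limit is less than $1$ at $t=0$ and greater than $1$ at some fixed $t_1$. For every large $k$, continuity gives $t\in[0,t_1]$ for which the left side equals $1$.

With this $t$, put
$$\xi_j=r\Big(\frac\alpha{1+i\omega-a}\Big)^j,\qquad\eta_j=r\Big(\frac\alpha{1-b}\Big)^j,$$
where $r>0$ is chosen so that $\|(\xi,\eta)\|=e^{-k}$. The choice of $\psi$ makes $\xi_k$ positive, and the choice of $t$ gives $f(\xi,\eta)=r$. Therefore
$$A_k(z^n\xi,|z|^n\eta)=(az^n\xi,\,b|z|^n\eta)\quad\forall\,n\ge0.$$
Since $z(1-z)=\mu a(2z-1)$, the sequences
$$y_n=(z^n\xi,|z|^n\eta),\qquad x_n=\Big(\frac{z^{n+1}\xi}{2z-1},\frac{|z|^{n+1}\eta}{2|z|-1}\Big)$$
form an orbit in $H_k$ with step $\mu$. Its increments satisfy
$$\|d_n^{(k)}\|\ge ck^{-1}e^{-k-Kn/k}.$$
The direct sum of these orbits over all large $k$ is an orbit in $H$. Its block $k=\lceil\sqrt n\,\rceil$ gives (ii). ∎

By Theorem 2.2, the orbit in (ii) has $\|x_{n+1}-x_n\|=e^{-\Theta(\sqrt n)}$.

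## 4 Applications

### 4.1 Fixed points of pseudocontractive mappings

A mapping $T:H\to H$ is *pseudocontractive* if $I-T$ is monotone. For such mappings, [9] considers the scheme
$$x_{n+1}=x_n-\lambda_n(I-T)y_n,\qquad y_{n+1}=2x_{n+1}-x_n.\tag{16}$$

**Corollary 4.1.** *Let $T$ be pseudocontractive with a fixed point, and let $I-T$ be $L$-Lipschitz. If one admissible sequence has property (G) for (16), then for every admissible sequence all orbits converge to fixed points at the rate $e^{-c\sqrt n}$. This rate is optimal even for firmly nonexpansive $T$.*

**Proof.** Apply Theorem 2.2 with $C=H$ and $A=I-T$. For optimality, take the $2$-Lipschitz mapping $A$ constructed in Theorem 3.2. It is $\frac13$-inverse strongly monotone, so $T=I-\frac14A$ is firmly nonexpansive. Scheme (16) for this $T$ is scheme (2) with steps $\lambda_n/4$. ∎

### 4.2 Equilibrium problems

Let $F:C\times C\to\mathbb R$ satisfy $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. Assume that $F$ is upper semicontinuous along segments in its first variable, and convex and lower semicontinuous in its second. Put
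$$EP(F)=\{z\in C:F(z,y)\ge0\ \ \forall\,y\in C\}.$$
By [2], for each $x\in H$ there is a unique $z=J_Fx\in C$ such that $F(z,y)+\langle z-x,y-z\rangle\ge0$ for all $y\in C$. Moreover, $J_F$ is firmly nonexpansive and its fixed point set is $EP(F)$.

**Corollary 4.2.** *If $EP(F)\neq\emptyset$, the first assertion of Corollary 4.1 holds for $T=J_F$ and $L=1$. For every $\lambda_*\in\,]0,\sqrt2-1[$, there is such a bifunction on a separable Hilbert space for which (16) has properties (i) and (ii) of Theorem 3.2, with $L=1$.*

**Proof.** The first statement holds because $I-J_F$ is monotone and nonexpansive. For the second, take the $2$-Lipschitz mapping $A$ of Theorem 3.2 with critical step $\lambda_*/4$, and let $T=I-\frac14A$. This is a firmly nonexpansive bijection with Lipschitz inverse, so $B=T^{-1}-I$ is monotone and Lipschitz. The bifunction $F(x,y)=\langle Bx,y-x\rangle$ on $H\times H$ satisfies the assumptions, and $J_F=T$. ∎

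## 5 Examples in the Plane

In the following examples every step smaller than the slow one gives geometric convergence, in contrast with Theorem 3.2.

**Theorem 5.1.** *Let $C=H$ be the Euclidean plane, $L>0$ and $0<\mu<(\sqrt2-1)/L$. There is a finite set $E\subset[\mu,(\sqrt2-1)/L[$ such that each of the following is realized by a monotone $L$-Lipschitz mapping with a unique zero.*

(a) *Every admissible constant step outside $E$ has property (G). Some orbit with step $\mu$ satisfies $\|x_{n+1}-x_n\|\ge e^{-K\sqrt{n\log n}}$ for all large $n$.*

(b) *Every orbit with an admissible constant step outside $E$ satisfies (3), with constants depending on the orbit. Some orbit with step $\mu$ satisfies $\limsup n^p\|x_{n+1}-x_n\|=\infty$, where $p>1$ is prescribed.*

**Proof.** *Construction.* Take $L=2$. Put $\varrho=\gamma(\mu)$ and $Z=\{0\}\cup\{\varrho^i:i\in\mathbb Z\}$. Let $E$ consist of the admissible $\lambda$ with $\gamma(\lambda)\in Z$. This set is finite, and its least element is $\mu$.

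We shall choose positive integers $l_1<l_2<\cdots$ and $N_1,N_2,\dots$ such that
$$l_{j+1}\le Kl_j,\qquad\varepsilon_j:=\varrho^{-l_j}\sum_{i>j}N_i\varrho^{l_i}\to0.\tag{17}$$
Let $w_0\ge w_1\ge\cdots$ list the numbers $1,\varrho,\varrho^2,\dots$, with $\varrho^{l_j}$ repeated $N_j$ extra times. Put $w_n=\varrho^n$ for $n<0$, and
$$s_n=\mu\Big(\sum_{i\ge n}w_i-w_{n-1}\Big).$$
Since $\mu(2-1/\varrho)=1-\varrho$,
$$s_n-s_{n+1}=\mu(2w_n-w_{n-1})\ge(1-\varrho)w_n\ge w_n-w_{n+1}.\tag{18}$$
Define $\phi(s_n)=w_n$, interpolate affinely, and put $\phi(s)=s$ for $s\le0$. Then $\phi$ is nondecreasing, $1$-Lipschitz and positive on $]0,\infty[$.

The two ends of (18) differ by at most $\mu w_n$, and they agree unless $w_n$ is a repeated value. Summing these differences, and writing $r_j=\varrho^{l_j+1}$, we get
$$0\le s-\phi(s)\le\varepsilon_jr_j\quad\text{for }s\le r_j.\tag{19}$$

Let $h(w)=\frac18\operatorname{dist}(w,Z)$. Give $\mathbb R^2$ the Euclidean norm $\|(s,b)\|^2=(s-2b)^2+16b^2$, and define
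$$A(s,b)=\big(\phi(s)+b,\ \tfrac12b-h(\phi(s))\big).$$
Its only zero is the origin. Consider two points with difference $\Delta=(\sigma,\beta)$, and let $f,g$ be the corresponding differences of $\phi$ and $h\circ\phi$. Then $f\sigma\ge f^2$, $|g|\le|f|/8$ and $|f|\le\frac{\sqrt5}2\|\Delta\|$. The difference $\Delta A$ of the values of $A$ satisfies
$$\langle\Delta A,\Delta\rangle=(f+2g)(\sigma-2\beta)+16(\tfrac12\beta-g)\beta\ge\tfrac34f^2-\tfrac92|f\beta|+8\beta^2\ge0,$$
$$\|\Delta A\|^2\le(\tfrac54f)^2+(2|\beta|+\tfrac12|f|)^2\le4\|\Delta\|^2.$$
So $A$ is monotone and $2$-Lipschitz. Since $h(w_n)=0$, the points $x_n=(\mu\sum_{i\ge n}w_i,0)$ and $y_n=(s_n,0)$ form an orbit with step $\mu$, for which
$$\|x_{n+1}-x_n\|=\mu w_n.\tag{20}$$

Now fix an admissible step $\lambda\notin E$. With $v_n=2x_n-y_n$, the iteration becomes
$$y_{n+1}=\tfrac12\big(v_n+(I-4\lambda A)y_n\big),\qquad v_{n+1}=\tfrac12(v_n+y_n).\tag{21}$$
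The *state* $(y_n,v_n)$ has two $s$-coordinates and two $b$-coordinates. Put $|(s,b)|_1=|s|+4|b|$ and $M_n=|y_n|_1+|v_n|_1$.

*Step 1: decrease of $M_n$.* Since $4\lambda<1$, for $y=(s,b)$ we have
$$|(I-4\lambda A)y|_1\le|y|_1-2\lambda\big(|\phi(s)|+2|b|\big)\le|y|_1-2\lambda\phi(|y|_1/2).\tag{22}$$
Thus $M_n$ is nonincreasing. By (21), $M_n\le2|y_n|_1+2|y_{n+1}|_1$. Hence
$$M_{n+2}\le M_n-\lambda\phi(M_n/8).\tag{23}$$
In particular, $M_n\to0$, uniformly on bounded sets. Let $n_j$ be the first $n$ with $M_n\le r_j$.

Put $\kappa=\lambda/16$ and assume $\varepsilon_j<1/16$. We claim that $M_{n_j}>\kappa r_j$ whenever $n_j\ge1$. Suppose that $M_{n+1}\le\kappa r_j$. By (22) and the identity $2\lambda Ay_n=v_{n+1}-y_{n+1}$,
$$\phi(|y_n|_1/2)\le2|Ay_n|_1\le r_j/16.$$
Then (19) gives $|y_n|_1\le r_j/4$, so $M_n\le2|y_n|_1+2|v_{n+1}|_1\le r_j$. This proves the claim.

*Step 2: a cone of fast orbits.* Let $\mathcal K$ be the open cone of states with both $s$-coordinates negative and both $b$-coordinates positive. It is invariant under (21). On $\mathcal K$ we have $\phi(s)=s$, so the first inequality in (22) gives $M_{n+2}\le(1-\lambda/8)M_n$.

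Consider the *limit system*, in which $\phi$ is replaced by the identity. We claim that it carries every nonzero state with nonnegative $b$-coordinates into $\mathcal K$.

For $0<t<\frac14$, the matrix
$$G_t=\begin{pmatrix}\frac12-2t&\frac12\\[2pt]\frac12&\frac12\end{pmatrix}$$
has positive entries and eigenvalues $\gamma(t)$ and $-t/\gamma(t)$. Write $y_n=(\sigma_n,\beta_n)$. The pair of $s$-coordinates evolves by $G_\lambda$ with forcing $(-2\lambda\beta_n,0)$. The pair of $b$-coordinates evolves by $G_{\lambda/2}$ with forcing $(2\lambda h(\sigma_n),0)$, so it stays nonnegative.

If the $b$-coordinates vanished for all $n$, we would have
$$\sigma_n=c_1\gamma(\lambda)^n+c_2(-\lambda/\gamma(\lambda))^n\in Z\quad\forall\,n,\qquad(c_1,c_2)\ne(0,0).$$
This forces $c_1>0$, and then $\gamma(\lambda)=\lim\sigma_{n+1}/\sigma_n\in Z$, contrary to $\lambda\notin E$. Hence both $b$-coordinates are eventually at least $c\gamma(\lambda/2)^n$. By positivity of $G_\lambda$, both $s$-coordinates are eventually at most $K\gamma(\lambda)^n-c\gamma(\lambda/2)^n$, which is negative for large $n$. The claim follows.

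*Step 3: entry into the cone.* There are $\eta>0$ and integers $j_0,m$ with the following property. If $j\ge j_0$, the actual system carries every state with $\kappa r_j\le M\le r_j$ and $b$-coordinates at least $-\eta r_j$ into $\mathcal K$ within $m$ steps.

Otherwise, take counterexamples with $j\to\infty$, $m\to\infty$ and $\eta\to0$, and divide them by $r_j$. A subsequence converges to a nonzero state with nonnegative $b$-coordinates. By (19) and the identity $h(r_jw)=r_jh(w)$, the rescaled systems converge uniformly on $\{M\le1\}$ to the limit system. This contradicts Step 2, because $\mathcal K$ is open. We may also assume that $\varepsilon_j<1/16$ for $j\ge j_0$.

Since $h\ge0$, the $b$-coordinates of any actual orbit are at least $-KM_0\gamma(\lambda/2)^n$ at time $n$. Together with Step 1, this shows that for each bounded set of starting pairs there is $K_0$ such that
$$j\ge j_0,\quad n_j>K_0l_j\quad\Longrightarrow\quad\text{the state at time }n_j+m\text{ lies in }\mathcal K.\tag{24}$$

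An orbit that enters $\mathcal K$ satisfies (3). An orbit that never enters it has $n_j\le K_0l_j$ for all $j\ge j_0$. Since $l_{j+1}\le Kl_j$, it also satisfies (3).

*Proof of (b).* Choose an integer $P\ge3$ with $P/(P-2)<p$, and let
$$l_j=P^j,\qquad N_j=\big\lceil\varrho^{-(1-2/P)l_j}\big\rceil.$$
Then $\varepsilon_j=O(\varrho^{l_j})$, so (17) holds. At the last index $n$ with $w_n=\varrho^{l_j}$ we have $n\ge N_j$, and hence $w_n\ge n^{-P/(P-2)}$. Now use (20).

*Proof of (a).* Let $P=2/\log(1/\varrho)$ and
$$N_j=l_j=\lceil Pj\log(j+1)\rceil.$$
Then $\varrho^{l_{j+1}-l_j}=O(j^{-2})$ and $\varepsilon_j=O(j^{-1}\log j)$, so (17) holds.

If $\varrho^{l_{j+1}}\le w_n<\varrho^{l_j}$, then $n\ge\sum_{i\le j}N_i\ge cj^2\log(j+1)$. Hence $l_{j+1}\le K\sqrt{n\log n}$, and (20) gives the lower bound.

To prove (G), it suffices to show that $n_j\le Kl_j$ for all $j\ge j_0$, uniformly on a bounded set of starting pairs. By (23), we may enlarge $K_0$ so that $n_{j_0}\le K_0l_{j_0}$. Let $j>j_0$ be the first index with $n_j>K_0l_j$, if there is one.

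For $n_{j-1}\le n<n_j$ we have $r_j<M_n\le r_{j-1}$. So (19) gives
$$\phi(M_n/8)\ge\max\big\{r_j/16,\ M_n/8-\varepsilon_{j-1}r_{j-1}\big\}.$$
By (23), $M_n$ decreases geometrically in this range as long as it exceeds $16\varepsilon_{j-1}r_{j-1}$. This lasts $O(l_j)$ steps. Afterwards, $M_n$ decreases by at least $\lambda r_j/16$ every two steps until time $n_j$. Since
$$\varepsilon_{j-1}r_{j-1}/r_j=N_j+\varepsilon_j=O(l_j),$$
this also lasts $O(l_j)$ steps. Therefore $n_j\le Kl_j$.

By (24), the orbit lies in $\mathcal K$ from time $n_j+m$ on. Step 2 then gives $n_i\le Kl_i$ for all $i\ge j$, with a uniform constant. This proves (G). ∎

We do not know whether the logarithm in Theorem 5.1(a) can be removed in finite dimensions.
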